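# Dimension-Free Diffusion Sampling of Gaussian Mixtures: When It Fails and How to Restore It

Claude

*Autonomous unpublished manuscript*

**Abstract.** DDPM samples a mixture of Gaussians with a common spherical covariance in a number of steps that is essentially independent of the dimension $d$. Li, Cai and Wei (2025) asked what happens when the covariances are arbitrary. We answer this question. First, DDPM then needs $\widetilde\Theta(\sqrt d)$ steps. The lower bound holds for one well-conditioned mixture, even if the time grid and all noise variances are tuned to it. Second, the obstruction disappears when each step injects the posterior covariance. For every Gaussian mixture, the KL discretization error after $N$ steps is $O(\Lambda\, I(Z;X)/N)$, where $Z$ is the label and $\Lambda$ is the logarithmic range of noise levels. For $K$ components it is $O(\Lambda^2\log^2K/N^2)$. Neither bound involves the dimension, the separation or the conditioning. Third, this covariance can be injected using only $L^2$-accurate scores. Any $K$-component mixture can then be sampled to accuracy $\varepsilon$ with $\widetilde O(1/\varepsilon)$ score queries, polylogarithmic in $d$ and $K$, where earlier guarantees required order $\sqrt d$ or more.

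## 1 INTRODUCTION

Diffusion models generate very high-dimensional data in few steps. Worst-case theory does not explain this, since general targets require $\widetilde\Theta(\sqrt d)$ queries to an approximate score (Xun and Price, 2026; Chen et al., 2026b). Gaussian mixtures offer a possible explanation. Li et al. (2025) proved that DDPM samples $\sum_k\pi_k\mathcal N(\mu_k,\sigma^2I_d)$ in $\widetilde O(1/\varepsilon)$ steps. They left open its iteration complexity for mixtures with arbitrary, even well-conditioned, covariances. To our knowledge, the best guarantee for that class, for any diffusion sampler, is of order $\sqrt d$.

Our starting point is the comparison of Flow Matching and Transition Matching by Kim et al. (2025). They showed that on a Gaussian target, an update by the conditional mean loses variance, and that sampling from the conditional law restores it. They carried this over to well-separated mixtures by arguing that a single component dominates locally.

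We use this variance accounting in both directions. Isotropic noise cannot restore the right variance in two eigenspaces throughout the trajectory, and a mixture can detect the mismatch. Noise with the posterior covariance is exact on each component, so its only error comes from uncertainty about the label. We charge that error to the information gained about the label, which removes the need for separation.

Our contributions are the following.

- **Isotropic noise: when dimension matters.** On one mixture with at most $\log_2d$ components and covariances between $I_d$ and $2I_d$, DDPM needs $\Omega(\sqrt d)$ steps for every grid and variance schedule. This is tight up to logarithms (§3; Thm. 1).
- **Covariance matching: why dimension disappears.** Its error is bounded by the label information for every mixture, and decays at second order for finite mixtures (§4; Thms. 2 and 3).
- **Sampling from scores alone.** Both rates persist, in total variation and up to logarithms, when only $L^2$-accurate scores are available (§5; Thm. 4).

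## 2 OVERVIEW OF SAMPLING FRAMEWORKS

The target $p$ is the law of $X\in\mathbb R^d$, where
$$X\mid Z=z\sim\mathcal N(\mu_z,\Sigma_z),\qquad \Sigma_z\succeq0,\qquad R\triangleq\mathbb E|X|^2<\infty .$$
The label $Z$ may be discrete or continuous. Let $X_t=X+W_t$ for an independent Brownian motion $W$. Write $p_t$ for the density of $X_t$, and set $s_t=\nabla\log p_t$ and $H_t=\nabla^2\log p_t$. The norm $\|\cdot\|$ is the operator norm. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ involve only absolute constants.

A sampler follows a grid $t_0>\dots>t_N$, with $\Delta_n=t_n-t_{n+1}$, and aims at $p_{t_N}$.

### 2.1 DDPM

With independent standard Gaussian vectors $\xi_n$, DDPM (Ho et al., 2020) is
$$Y_0=\sqrt{v_0}\,\xi_0,\qquad Y_{n+1}=Y_n+\Delta_ns_{t_n}(Y_n)+\sqrt{v_{n+1}}\,\xi_{n+1}.\tag{1}$$
The usual variance-preserving form is a deterministic rescaling of (1). We allow arbitrary numbers $v_n\ge0$. This covers the standard choices and the target-dependent variances of Bao et al. (2022).

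### 2.2 Covariance Matching (CM)

Let $\mathsf P_n(\cdot\mid x)$ be the law of $X_{t_{n+1}}$ given $X_{t_n}=x$. By Tweedie's formulas, the Gaussian with the same mean and covariance is
$$\mathsf Q_n(\cdot\mid x)=\mathcal N\big(x+\Delta_ns_{t_n}(x),\ \Delta_n(I_d+\Delta_nH_{t_n}(x))\big).\tag{2}$$
It minimizes $\mathrm{KL}(\mathsf P_n\|\cdot)$ among Gaussians. CM starts from $\mathcal N(0,t_0I_d)$ and applies these kernels. Let $\mathbf Q$ be the law of its path, and let $\mathbf P$ be the law of $(X_{t_0},\dots,X_{t_N})$. A bound on $\mathrm{KL}(\mathbf P\|\mathbf Q)$ also bounds the KL error of the output.

**Time grid.** In §4 and §5 we use
$$t_n=t_0q^{-n},\qquad \Lambda=\log(t_0/t_N),\qquad q=e^{\Lambda/N}.$$
If every $\Sigma_z\succeq\sigma^2I_d$, early stopping is unnecessary. In that case apply the results to the mixture with covariances $\Sigma_z-\sigma^2I_d$, and take $t_N=\sigma^2$. Its law at time $t_N$ is $p$, and its later scores are time shifts of those of $p$.

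## 3 ISOTROPIC NOISE

Let $d=2m+1$; for even $d$, append an independent $\mathcal N(0,1)$ coordinate. Define
$$p^\star=\sum_{k\in\mathcal K}\pi_k\ \mathcal N(k,1)\otimes\mathcal N\big(0,(1+k/\sqrt m)I_m\big)\otimes\mathcal N(0,2I_m),\tag{3}$$
where $\pi_k\propto e^{-k^2}$ and $\mathcal K=\{0\}\cup\{2^j:j\ge0,\ 2^j\le\sqrt m/8\}$.

**Theorem 1.** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$. Run (1) with the exact scores of $p^\star$, any grid with $0\le t_N\le1$, and any variances $v_n\ge0$. If $N\le c\sqrt d$, then*
$$\mathrm{TV}\big(\mathrm{Law}(Y_N),\,p^\star_{t_N}\big)>0.9 .$$

The proof is in §A.1. The mixture structure matters here, because tuned variances sample the component $k=0$ alone exactly in one step. To give the wide block enough variance, a schedule must temporarily give the narrow block too much. The posterior reads this excess as evidence for a large label $k$. The score then pushes the first coordinate upward, and later steps cannot undo the push.

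**Tightness.** Jiao et al. (2025, Thm. 1) prove the following. Suppose that $R$ is polynomial in $N$, and that for each $t$ we have $t\|H_t(X_t)\|\le L$ with probability at least $1-d^{-4}$. Then DDPM with exact scores and their schedule has TV error $O(\sqrt d\,L\log^2N/N)$. They verify the condition for spherical components. Prop. 2(i) below gives $L=8\log(2Kd^4)$ for arbitrary components. Hence:

**Corollary 1.** *At constant accuracy, the worst-case iteration complexity of DDPM on Gaussian mixtures with $K,R\le\mathrm{poly}(d)$ is $\widetilde\Theta(\sqrt d)$. This remains true if all covariances lie between $I_d$ and $2I_d$.*

## 4 COVARIANCE-MATCHED NOISE

At time $t$, component $z$ has density $p_t^z$, precision $\Omega_t^z=(\Sigma_z+tI_d)^{-1}\preceq I_d/t$, and score $s_t^z(x)=-\Omega_t^z(x-\mu_z)$. Define
$$\bar\Omega_t(x)=\mathbb E[\Omega_t^Z\mid X_t=x],\qquad G_t(x)=\mathrm{Cov}\big(s_t^Z(x)\mid X_t=x\big).$$
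Differentiating the mixture density gives
$$s_t(x)=\mathbb E[s_t^Z(x)\mid X_t=x],\qquad H_t=G_t-\bar\Omega_t\succeq-I_d/t.\tag{4}$$
Inside expectations, these functions are evaluated at $X_t$. We track three quantities:
$$\mathcal I(t)=I(Z;X_t),\qquad J(t)=\mathbb E|s_t^Z-s_t|^2,\qquad V(t)=\mathbb E\|\Omega_t^Z-\bar\Omega_t\|_F^2 .$$
Here $J$ measures uncertainty about the score and $V$ measures uncertainty about the covariance. Since $\mathcal I'=-J/2$, the integral of $J$ is controlled by the label information. With a common covariance, $V=0$. Our main inequality controls $V$ in general.

**Proposition 1.** *For every Gaussian mixture and every $t>0$, we have $tV(t)\le3J(t)$.*

The proof, in §A.2, applies a Cramér–Rao argument to the law of $X_t$ given two independent posterior draws of the label. It leads to the following bound.

**Theorem 2.** *For every Gaussian mixture,*
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le(q^4-1)\,\mathcal I(t_N)+\frac{R}{2t_0}.$$
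*If $N\ge4\Lambda$, the first term is at most $8\Lambda\,I(Z;X)/N$.*

The proof is in §A.3. The sampler never uses $Z$, so the bound holds for the best representation of $p$ as a mixture. Three cases illustrate it.

- For a discrete label, $\mathcal I$ is at most its Shannon entropy.
- For the heavy-tailed law $X=e^{Z/2}\Sigma^{1/2}\xi$, with $Z\sim\mathcal N(0,1)$ and any $\Sigma\succ0$, a sufficient statistic is $Z+\log|\xi|^2$. Hence $\mathcal I\le\frac12\log d+O(1)$.
- For an arbitrary law, $Z=X$ gives $\mathcal I(t)\le\frac d2\log(1+R/(dt))$. This recovers the usual nearly linear dependence on $d$.

**Convergence Rate for Finite Mixtures.** The error of (2) is governed by
$$T(t)\triangleq\mathbb E\|\nabla^3\log p_t(X_t)\|_F^2,$$
which vanishes for a single Gaussian.

**Proposition 2.** *For every mixture of $K$ Gaussians:*

(i) $\mathbb E\exp\big(t\|H_t(X_t)\|/8\big)\le2K$ *for all $t>0$;*

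(ii) $\int_0^\infty t^2\,T(t)\,dt\le C\log^2K$.

**Theorem 3.** *For every mixture of $K$ Gaussians,*
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le C(q-1)^2\log^2K+\frac{R}{2t_0}.$$

The proofs are in §A.4 and §A.5. For $K\ge2$ and $t_0\geq R/\varepsilon^2$, CM reaches KL error $\varepsilon^2$ in $O(\Lambda\log K/\varepsilon)$ steps. On the target (3), at constant accuracy, this is $O(\log d\,\log\log d)$ steps, against $\Omega(\sqrt d)$ for DDPM.

## 5 SAMPLING FROM SCORES ALONE

CM uses the Jacobian of the score, which $L^2$ accuracy does not control. We now assume only estimates $\hat s_t$ with
$$t\,\mathbb E|\hat s_t(X_t)-s_t(X_t)|^2\le\varepsilon_{\rm sc}^2$$
at every queried time. The useful observation is that if $x\sim p_t$, then both points $x\pm\sqrt a\,\xi$ have law exactly $p_{t+a}$. Central differences taken at *higher* noise levels are therefore covered by this assumption, and we can extrapolate from them.

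Fix an integer $S\ge1$ and a number $\kappa\ge1$. Let $\ell_1,\dots,\ell_S$ be the Lagrange basis polynomials for the nodes $1^2,\dots,S^2$, and set
$$c_j=\frac2\pi\int_{-1}^1\ell_j(-2u^2/\kappa)\sqrt{1-u^2}\,du .$$
At step $n$, write $t=t_n$, $\Delta=\Delta_n$ and $a_j=j^2\kappa\Delta$. For a family of vector fields $f$, define
$$\mathcal D[f](x,\xi)=\Delta\sum_{j=1}^Sc_j\,\frac{f_{t+a_j}(x+\sqrt{a_j}\,\xi)-f_{t+a_j}(x-\sqrt{a_j}\,\xi)}{2\sqrt{a_j}} .$$
The sampler starts from $Y_0\sim\mathcal N(0,t_0I_d)$. With fresh standard Gaussian vectors $\xi,\xi'$, it sets
$$Y_{n+1}=Y_n+\Delta\,\hat s_t(Y_n)+\sqrt{\Delta/2}\,\big(\xi'+\xi+\mathcal D[\hat s](Y_n,\xi)\big).\tag{5}$$
Each step makes $2S+1$ queries, which can run in parallel.

**Theorem 4.** *Suppose that $\theta\triangleq\kappa S^2(q-1)\le1/4$. Write $\mathrm{TV}=\mathrm{TV}(\mathrm{Law}(Y_N),p_{t_N})$ and*
$$\mathcal R=Nd\,4^{-S}+\Lambda\log^2(2S)\,\varepsilon_{\rm sc}^2+R/t_0 .$$

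(a) *For every Gaussian mixture, if $\theta=1/4$, then* $\ \mathrm{TV}^2\lesssim S^2\log^2(2S)(q-1)\,\mathcal I(t_N)+\mathcal R$.

(b) *For every mixture of $K$ Gaussians, if $\kappa=1$, then* $\ \mathrm{TV}^2\lesssim\theta^2\log^2K+NdKe^{-1/(32\theta)}+\mathcal R$.

**Corollary 2.** *Let $0<\varepsilon\le1/2$, $t_0\ge\max(R/\varepsilon^2,\,e\,t_N)$ and $L=\log(2dK\Lambda/\varepsilon)$. For every mixture of $K$ Gaussians, (5) achieves*
$$\mathrm{TV}\lesssim\varepsilon+\sqrt\Lambda\,\log(2L)\,\varepsilon_{\rm sc}$$
*with $O(\Lambda L^4/\varepsilon)$ score queries. For any mixture with $\mathcal I(t_N)\le\mathcal I_*$, the same accuracy takes $O\big(\Lambda L^3\log^2(2L)(1+\mathcal I_*)/\varepsilon^2\big)$ queries, with $1+\mathcal I_*$ replacing $K$ in $L$.*

The proofs are in §A.6. Cor. 2 extends the $\widetilde O(1/\varepsilon)$ rate of Li et al. (2025) to arbitrary covariances, under the same kind of score assumption.

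## 6 CONCLUSION

DDPM is not dimension-free on general Gaussian mixtures, however its grid and scalar variances are tuned. Restoring the posterior covariance removes the polynomial dependence on dimension, and score evaluations suffice to do so. Some questions remain. Thm. 1 does not cover state-dependent or anisotropic noise. We do not claim that the powers of $\log K$ are optimal, and our dependence on $1/\varepsilon$ is polynomial. We also do not address how the scores are learned.

# APPENDIX

## A PROOFS OF MAIN RESULTS

Standard tools are collected in Lemmas 4–6 of §B.

### A.1 Proof of Thm. 1: Lower Bound for Isotropic Noise

Put $\alpha_n=1/(1+t_n)$, $\alpha_n'=1/(2+t_n)$ and $\omega_n=\alpha_{n+1}-\alpha_n=\Delta_n\alpha_n\alpha_{n+1}$. Then $\sum_n\omega_n\le1$ and $\alpha_N\ge1/2$. Define the normalized accumulated variances and their errors:
$$F_n=\sum_{i\le n}v_i\alpha_i^2,\qquad E_n=F_n-\alpha_n,\qquad F'=\sum_{i\le N}v_i\alpha_i'^2,\qquad E'=F'-\alpha_N'.$$

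**Lemma 1 (Variance deficit).** $\displaystyle E'\le|E_N|+2\sum_{n<N}\omega_n(E_n)_+-\frac1{32(N+1)}$.

*Proof.* Let $f(\alpha)=\alpha/(1+\alpha)$. Then $\alpha_n'=f(\alpha_n)$ and $\alpha_n'^2=f'(\alpha_n)\alpha_n^2$. On $[0,1]$ we have $0<f'\le1$ and $\frac14\le-f''\le2$. With $\alpha_{-1}=E_{-1}=0$,
$$F'=\sum_{n=0}^Nf'(\alpha_n)(\alpha_n-\alpha_{n-1})+\sum_{n=0}^Nf'(\alpha_n)(E_n-E_{n-1}).$$
By strong concavity and Cauchy–Schwarz, the first sum is at most
$$f(\alpha_N)-\tfrac18\sum_n(\alpha_n-\alpha_{n-1})^2\le\alpha_N'-\frac1{32(N+1)}.$$
The second sum equals $f'(\alpha_N)E_N+\sum_{n<N}(f'(\alpha_n)-f'(\alpha_{n+1}))E_n$. Each difference of derivatives lies in $[0,2\omega_n]$. ∎

**Dynamics.** Write $Y_n=(\zeta_n,y_n,y_n')$ according to the blocks of (3). Let $w_{n,k}$ be the posterior probability of label $k$ at the point $Y_n$ and time $t_n$. Set
$$\delta_k=k/\sqrt m,\qquad b_n=\sum_kk\,w_{n,k},\qquad B=\sum_{n<N}\omega_nb_n,\qquad U_n=\alpha_ny_n .$$
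The three blocks of the score are
$$-\alpha_n(\zeta_n-b_n),\qquad-\sum_k\frac{w_{n,k}\,\alpha_n}{1+\alpha_n\delta_k}\,y_n,\qquad-\alpha_n'y_n'.$$
Since $1-\Delta_n\alpha_n=\alpha_n/\alpha_{n+1}$, the update (1) gives
$$\alpha_n\zeta_n=\bar\zeta_n+\sum_{i<n}\omega_ib_i,\qquad U_n=\bar U_n+\sum_{i<n}\eta_iU_i,\qquad\eta_i=\omega_i\sum_k\frac{w_{i,k}\delta_k}{1+\alpha_i\delta_k}.\tag{6}$$
Here $(\bar\zeta_n,\bar U_n)$ is a centered Gaussian random walk with covariance $F_nI_{m+1}$. Likewise $U'\triangleq\alpha_N'y_N'\sim\mathcal N(0,F'I_m)$.

We have $\eta_i\ge0$ and $\sum_i\eta_i\le B/\sqrt m\le1/8$. With $M=\max_n|\bar U_n|$, it follows that $\max_n|U_n|\le\frac87M$. Hence
$$\max_n|U_n-\bar U_n|\le\tfrac87MB/\sqrt m\le M/7.\tag{7}$$

**Two events.** Let $\mathcal G$ be the event that
$$\max_n|\bar\zeta_n|\le20\sqrt{F_N},\qquad\max_n\Big|\frac{|\bar U_n|^2}m-F_n\Big|\le\frac{20F_N}{\sqrt m},\qquad\Big|\frac{|U'|^2}m-F'\Big|\le\frac{20F'}{\sqrt m}.$$
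The process $|\bar U_n|^2-mF_n$ is a martingale with terminal variance $2mF_N^2$. The maximal inequality therefore gives $\mathbb P(\mathcal G^c)\le5/400$.

Let $\mathcal A$ be the set of $(\zeta,y,y')$ such that
$$|\zeta|\le20,\qquad\big|\alpha_N|y|^2/m-1\big|\le20/\sqrt m,\qquad\big|\alpha_N'|y'|^2/m-1\big|\le20/\sqrt m .$$
The labels $k\le2$ have total weight above $0.999$. Chebyshev's inequality within each of these components gives $p^\star_{t_N}(\mathcal A)\ge0.97$.

Suppose that the TV distance is at most $0.9$. Then $\mathbb P(Y_N\in\mathcal A)\ge0.07$, so some outcome lies in $\mathcal G\cap\{Y_N\in\mathcal A\}$. Fix that outcome, and let $m$ be large.

**Consequences of success.** By $\mathcal G$ and (7), $|U_N|\ge\frac12\sqrt{mF_N}$. By $\mathcal A$, $|U_N|^2\le2m$. Hence $F_N\le8$.

Now (6) gives $B=\alpha_N\zeta_N-\bar\zeta_N=O(1)$. Since every $b_i\ge0$, it also gives $|\alpha_n\zeta_n|=O(1)$ for all $n$. By (7), $|U_n-\bar U_n|=O(1)$. Therefore, uniformly in $n$,
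$$\lambda_n\triangleq\sqrt m\,\big(|U_n|^2/m-\alpha_n\big)=\sqrt m\,E_n+O(1),\qquad\lambda_n\le9\sqrt m.\tag{8}$$
Comparing $\mathcal A$ with (8) and with the last condition in $\mathcal G$ yields
$$|E_N|+|E'|=O(m^{-1/2}).\tag{9}$$

**Excess variance raises the label.** Drop the index $n$. The Gaussian densities give
$$\log\frac{w_k}{w_0}=-k^2+k\alpha\zeta-\frac{\alpha k^2}2+\frac{k\lambda}{2(1+\alpha\delta_k)}+\frac m2\Big[\frac{\alpha\delta_k}{1+\alpha\delta_k}-\log(1+\alpha\delta_k)\Big].$$
The last term lies in $[-k^2/2,0]$, and $|\alpha\zeta|=O(1)$. So there is an absolute constant $C_1\ge100$ such that $\lambda\ge C_1$ implies
$$k\lambda/3-2k^2\le\log(w_k/w_0)\le k\lambda-k^2\qquad\text{for all }k\in\mathcal K.$$
In that case, (8) shows that $\mathcal K$ contains some $k_*\in(\lambda/200,\lambda/100]$. Then
$$\sum_{k\le k_*/8}\frac{w_k}{w_0}\le2e^{k_*\lambda/8}\le e^{k_*\lambda/4}\le\frac{w_{k_*}}{w_0}.$$
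Thus the labels above $k_*/8$ carry at least half of the posterior, and $b\ge k_*/16\ge\lambda/3200$.

In all cases, then, $(\lambda_n)_+\le3200\,b_n+C_1$. Summing against $\omega_n$ and using (8),
$$\sqrt m\sum_{n<N}\omega_n(E_n)_+=O(B+1)=O(1).$$
Together with (9) and Lemma 1, this gives $1/(N+1)=O(m^{-1/2})$. That contradicts $N\le c\sqrt d$ for small $c$ and large $d$. ∎

### A.2 Proof of Prop. 1: Covariance Uncertainty

Fix $t$ and omit it from subscripts. Given $X_t$, draw $Z'$ from the posterior of the label, independently of $Z$. Given $(Z,Z')=(z,z')$, the vector $X_t$ has the smooth density $r\propto p^zp^{z'}/p$. Define
$$A=\tfrac12(\Omega^z+\Omega^{z'}),\quad M=\Omega^z-\Omega^{z'},\quad u=s^z-s^{z'},\quad\rho=\tfrac12(s^z+s^{z'})-s .$$
The two labels are i.i.d. given $X_t$, so
$$\mathbb E\|M\|_F^2=2V,\qquad\mathbb E|u|^2=2J,\qquad\mathbb E|\rho|^2=J/2.\tag{10}$$

For almost every pair, $r$ has finite second moment and finite Fisher information, because both are finite on average. Let $\bar x$ and $\Gamma\succ0$ be its mean and covariance. Integration by parts gives $\mathbb E_r[\nabla\log r\,(x-\bar x)^\top]=-I_d$.

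We have $\nabla\log r=\frac12(s^z+s^{z'})+\rho$, and the first term is affine with Jacobian $-A$. Hence $\mathbb E_r[\rho\,(x-\bar x)^\top]=A\Gamma-I_d$. The matrix Cauchy–Schwarz inequality yields
$$\mathbb E_r[\rho\rho^\top]\succeq(A\Gamma-I_d)\Gamma^{-1}(\Gamma A-I_d)=A\Gamma A-2A+\Gamma^{-1}\succeq\Gamma^{-1}-\tfrac2tI_d .$$
Also $\Gamma^{-1}+4\Gamma/t^2\succeq\frac4tI_d$. Therefore
$$\tfrac2tI_d\preceq\mathbb E_r[\rho\rho^\top]+4\Gamma/t^2 .$$
Take the trace against $t^2M^2$, which lies between $0$ and $I_d$. Since $u$ is affine with Jacobian $-M$,
$$2t\|M\|_F^2\le\mathbb E_r|\rho|^2+4\operatorname{tr}(M\Gamma M)\le\mathbb E_r|\rho|^2+4\,\mathbb E_r|u|^2 .$$
Averaging with (10) gives $4tV\le\frac{17}2J$, and so $tV\le3J$. ∎

### A.3 Proof of Thm. 2: Information Bound

**Regularity of $J$.** By (4), $J=\mathbb E\operatorname{tr}G_t=\mathbb E\operatorname{tr}\Omega_t^Z-\mathbb E|s_t|^2$. Also
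$$\mathcal I(t)=h(X_t)-\tfrac12\mathbb E\log\det\big(2\pi e(\Sigma_Z+tI_d)\big).$$
Lemma 4(a) gives $\mathcal I'=-J/2$ and $J'=\mathbb E\|H_t\|_F^2-\mathbb E\|\Omega_t^Z\|_F^2$. Expanding with (4) and applying Prop. 1,
$$J'=\mathbb E\|G_t\|_F^2-2\,\mathbb E\operatorname{tr}(G_t\bar\Omega_t)-V\ \ge\ \mathbb E\|G_t\|_F^2-5J/t.\tag{11}$$
Thus $t^5J(t)$ is nondecreasing, and $\int_t^{qt}J\ge tJ(t)(1-q^{-4})/4$. By the AM–GM inequality, $(1-q^{-4})/(q-1)=\sum_{i=1}^4q^{-i}\ge4q^{-5/2}$. Hence
$$\tfrac12(q-1)\,tJ(t)\le q^{5/2}\big(\mathcal I(t)-\mathcal I(qt)\big).\tag{12}$$

**One step.** Write $t=t_n$, $\Delta=\Delta_n=(1-1/q)t$ and $\mathcal I_n=\mathcal I(t_n)$, with $t_{-1}=qt_0$. Consider the Gaussian kernel
$$\mathsf Q_n^\circ(\cdot\mid x)=\mathcal N\big(x+\Delta s_t(x),\ \Delta(I_d-\Delta\bar\Omega_t(x))\big).$$
Given the label $z$, the true kernel is $\mathsf P_n^z=\mathcal N\big(x+\Delta s_t^z(x),\Delta(I_d-\Delta\Omega_t^z)\big)$. Both covariances are at least $(\Delta/q)I_d$. Lemma 5, Prop. 1, the inequality $1+\frac32(q-1)\le q^{3/2}$ and (12) give
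$$\mathbb E\,\mathrm{KL}(\mathsf P_n^Z\|\mathsf Q_n^\circ)\le\tfrac12(q-1)tJ+\tfrac14(q-1)^2t^2V\le q^4(\mathcal I_n-\mathcal I_{n-1}).$$
Removing the conditioning on $Z$ subtracts exactly $I(Z;X_{t_{n+1}}\mid X_{t_n})=\mathcal I_{n+1}-\mathcal I_n$. So
$$\mathbb E\,\mathrm{KL}(\mathsf P_n\|\mathsf Q_n^\circ)\le q^4(\mathcal I_n-\mathcal I_{n-1})-(\mathcal I_{n+1}-\mathcal I_n).$$

**Summation.** These bounds telescope to at most $(q^4-1)\mathcal I_N+\mathcal I_0$. Let $\mathrm{KL}_0=\mathrm{KL}(p_{t_0}\|\mathcal N(0,t_0I_d))$. Then $\mathrm{KL}_0+\mathcal I_0\le\mathrm{KL}_0+I(X;X_{t_0})=R/(2t_0)$. Therefore
$$\mathrm{KL}_0+\sum_{n<N}\mathbb E\,\mathrm{KL}(\mathsf P_n\|\mathsf Q_n^\circ)\le(q^4-1)\mathcal I_N+\frac R{2t_0}.\tag{13}$$
Replacing $\mathsf Q_n^\circ$ by the optimal Gaussian $\mathsf Q_n$ can only decrease the left side. By the chain rule, that side then equals $\mathrm{KL}(\mathbf P\|\mathbf Q)$. ∎

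### A.4 Proof of Prop. 2: Finite Mixtures

Both claims are immediate for $K=1$, so let $K\ge2$.

**A pair of components.** Use $A$ and $u$ from §A.2. Let $\beta(t)=\int\sqrt{p_t^zp_t^{z'}}\in(0,1]$, and let $\gamma$ be the Gaussian density $\sqrt{p_t^zp_t^{z'}}/\beta$, whose precision is $A$.

Choose affine coordinates in which $\gamma$ is standard and the two precisions are $I_d\pm\mathrm{diag}(w_i)$, with $|w_i|<1$. The two scores then have entries $-(1\pm w_i)x_i\pm b_i$ for some vector $b$. Since $A\preceq I_d/t$,
$$t|u|^2\le u^\top A^{-1}u=4\sum_i(b_i-w_ix_i)^2 .$$
Gaussian integration gives
$$\beta=\prod_i(1-w_i^2)^{1/4}e^{-b_i^2/(2-2w_i^2)},\qquad\mathbb E_\gamma\, e^{(b_i-w_ix_i)^2/4}=(1-w_i^2/2)^{-1/2}e^{b_i^2/(4-2w_i^2)} .$$
As $(1-w^2/2)^2\ge1-w^2$, we obtain
$$\beta\ \mathbb E_\gamma\,e^{t|u|^2/16}\le1.\tag{14}$$

The heat equation and integration by parts give $\beta'=\frac18\beta\,\mathbb E_\gamma|u|^2$. The vector $u$ is Gaussian under $\gamma$, so $\mathbb E_\gamma|u|^4\le3(\mathbb E_\gamma|u|^2)^2$. Cauchy–Schwarz and (14) now yield
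$$\beta\ \mathbb E_\gamma\big[|u|^2e^{t|u|^2/32}\big]\le16\sqrt3\,(\sqrt\beta)'.\tag{15}$$
The right side has integral at most $28$ over $(0,\infty)$.

**Summing over pairs.** Let $\pi_z$ be the mixture weights. The joint density of $(Z,Z',X_t)$ satisfies
$$\pi_z\pi_{z'}\,p_t^zp_t^{z'}/p_t\le\sqrt{\pi_z\pi_{z'}}\ \beta\gamma,\qquad\text{and}\qquad\sum_{z,z'}\sqrt{\pi_z\pi_{z'}}\le K.$$
Moreover $\mathbb E[|u|^2\mid X_t]=2\operatorname{tr}G_t$. With $g=t\operatorname{tr}G_t$, Jensen's inequality turns (14) and (15) into
$$\mathbb E\,e^{g/8}\le K,\qquad\int_0^\infty\mathbb E\big[e^{g/16}\operatorname{tr}G_t\big]\,dt\le14K.\tag{16}$$
By (4), $t\|H_t\|\le1+g$. This proves (i).

**The third derivative.** Lemma 4(b) gives
$$T=2\,\mathbb E\operatorname{tr}\big(H_t^3+(\Omega_t^Z)^3\big)-J''.$$
By (4), $\operatorname{tr}H_t^3\le\operatorname{tr}G_t^3+3t^{-2}\operatorname{tr}G_t-\operatorname{tr}\bar\Omega_t^3$. The matrix $D=\Omega_t^Z-\bar\Omega_t$ has conditional mean zero, so
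$$\mathbb E\operatorname{tr}\big((\Omega_t^Z)^3-\bar\Omega_t^3\big)=\mathbb E\operatorname{tr}\big(D^2(2\bar\Omega_t+\Omega_t^Z)\big)\le3V/t .$$
By Prop. 1,
$$t^2T\le2t^2\,\mathbb E\operatorname{tr}G_t^3+24J-t^2J''.\tag{17}$$

Note that $\int_0^\infty J\le2\log K$. Let $\chi_r(t)=\chi(r^{-1}\log t)$, where $\chi:\mathbb R\to[0,1]$ is smooth, compactly supported and equal to $1$ near $0$. Uniformly in $t$, we have $(t\chi_r)'-\chi_r\to0$ and $(t^2\chi_r)''-2\chi_r\to0$ as $r\to\infty$. Multiply (11) by $t\chi_r$ and (17) by $\chi_r$, integrate by parts, and let $r\to\infty$. This gives
$$\int_0^\infty t\,\mathbb E\|G_t\|_F^2\,dt\le8\log K,\qquad\int_0^\infty t^2T\,dt\le2\int_0^\infty t^2\,\mathbb E\operatorname{tr}G_t^3\,dt+44\log K .$$

Finally, split according to whether $g\le32\log K$. On the complement, $g^2\lesssim e^{g/32}\le e^{g/16}/K$. Hence
$$t^2\operatorname{tr}G_t^3\le32\log K\cdot t\|G_t\|_F^2+CK^{-1}e^{g/16}\operatorname{tr}G_t .$$
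Integrating and using (16) proves (ii). ∎

### A.5 Proof of Thm. 3: Second-Order Rate

Fix $\tau=t_{n+1}$. For $t\ge\tau$, put $B_t=I_d+(t-\tau)H_t\succeq(\tau/t)I_d$. The KL divergence from a law to its moment-matched Gaussian is the difference of their entropies. Also $h(X_\tau\mid X_t)=h(X_\tau)+h(X_t\mid X_\tau)-h(X_t)$. Hence $\mathbb E\,\mathrm{KL}(\mathsf P_n\|\mathsf Q_n)=\mathcal E(t_n)$, where
$$\mathcal E(t)=\tfrac12\mathbb E\log\det B_t+h(X_t)-h(X_\tau),\qquad\mathcal E(\tau)=0 .$$
With the operator $\mathcal L$ of Lemma 4(b), $\mathcal LB_t=H_t+(t-\tau)H_t^2=B_tH_t$. The chain rule gives
$$\mathcal L\log\det B_t=\operatorname{tr}H_t+\tfrac12(t-\tau)^2\sum_i\|B_t^{-1/2}(\partial_iH_t)B_t^{-1/2}\|_F^2 .$$
Since $\mathbb E\operatorname{tr}H_t=-\mathbb E|s_t|^2$, the first term cancels the derivative of $h(X_t)$. So for $t\le t_n$,
$$\mathcal E'(t)\le\tfrac14(t-\tau)^2(t/\tau)^2\,T(t)\le\tfrac14(q-1)^2t^2\,T(t).$$
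Integrate, sum over $n$, and apply Prop. 2(ii). The initial term is $\mathrm{KL}_0\le R/(2t_0)$. ∎

### A.6 Proof of Thm. 4 and Cor. 2: Score-Only Sampling

Let $\psi(y)=\sum_jc_j\,y/(1-j^2\kappa y)$.

**Lemma 2 (Extrapolation).** *We have $|c_j|\le54$. If $|y|\le1/(4\kappa S^2)$, then $|1+\psi(y)-\sqrt{1+2y}|\lesssim2^{-S}$.*

*Proof.* Direct multiplication gives $|\ell_j(0)|=2(S!)^2/((S-j)!(S+j)!)\le2$. For $a\in[0,2]$,
$$|\ell_j(-a)|\le|\ell_j(0)|\prod_{i\ge1}(1+2/i^2)\le2e^{\pi^2/3}\le54 .$$
This bounds $c_j$. Let $m_k=\frac2\pi\int_{-1}^1(-2u^2)^k\sqrt{1-u^2}\,du$, which is $(-1/2)^k$ times the $k$th Catalan number. Then $|m_k|\le2^k$ and $\sqrt{1+2y}-1=\sum_{k\ge0}m_ky^{k+1}$.

Interpolation is exact in degrees below $S$, so $\sum_jc_j(j^2\kappa)^k=m_k$ for $k<S$. The two power series therefore differ by at most $\sum_{k\ge S}(54S\,4^{-k}+2^{-k})\lesssim2^{-S}$. ∎

**Lemma 3 (Evolution of the Hessian).** *For a finite mixture and $0<a\le t$, let $H_+=H_{t+a}(X_{t+a})$. Then*
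$$\mathbb E\big\|H_t(X_t)-(I_d+aH_+)^{-1}H_+\big\|_F^2\le16\int_t^{t+a}T .$$

*Proof.* Condition on $X_{t+a}$. For $u\in[t,t+a]$, set $\Phi_u=(I_d+(t+a-u)H_+)^{-1}H_+$. Then $\partial_u\Phi_u=\Phi_u^2$, and $\Phi_u\succeq-I_d/u$ by (4). With $D_u=H_u-\Phi_u$, Lemma 4(b) gives
$$\mathcal L\|D_u\|_F^2=2\operatorname{tr}\big(D_u^2(H_u+\Phi_u)\big)-\|\nabla H_u\|_F^2\ge-\tfrac4u\|D_u\|_F^2-\|\nabla H_u\|_F^2 .$$
Thus $f(u)=\mathbb E\|D_u\|_F^2$ satisfies $(u^4f)'\ge-u^4T$ and $f(t+a)=0$. Integrating proves the claim. ∎

**Reduction to one step.** We apply Lemma 6, so each step is evaluated at $x=X_t$, with $\xi$ independent of $(Z,X_t)$. Note that $q\le5/4$ and $\Delta\le(q-1)t$.

Each pair $(Z,x\pm\sqrt{a_j}\,\xi)$ has the law of $(Z,X_{t+a_j})$. For any $f$, possibly depending on $Z$, Minkowski's inequality gives
$$\mathbb E|\mathcal D[f]|^2\lesssim\kappa^{-1}\Delta\log^2(2S)\,\max_j\mathbb E|f_{t+a_j}(X_{t+a_j})|^2.\tag{18}$$

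Let $\widehat{\mathsf Q}_n$ be the kernel (5). For a symmetric matrix $M=M(x)$ with $\|\Delta M\|\le1/(4\kappa S^2)$, let
$$\mathsf Q^M=\mathcal N\big(x+\Delta s_t(x),\ \Delta(I_d+\Delta M)\big).$$
This is the law of $x+\Delta s_t(x)+\sqrt{\Delta/2}\,\big(\xi'+(I_d+2\Delta M)^{1/2}\xi\big)$. Given $\xi$, both kernels are Gaussian with covariance $\frac\Delta2I_d$. Convexity of KL and Lemma 2 give
$$\mathrm{KL}(\mathsf Q^M\|\widehat{\mathsf Q}_n)\lesssim\Delta|\hat s_t-s_t|^2+\mathbb E_\xi|\mathcal D[\hat s-s]|^2+\mathbb E_\xi\big|\xi+\mathcal D[s]-(I_d+2\Delta M)^{1/2}\xi\big|^2,\tag{19}$$
$$\mathbb E_\xi\big|\xi+\psi(\Delta M)\xi-(I_d+2\Delta M)^{1/2}\xi\big|^2\lesssim d\,4^{-S}.\tag{20}$$
By (18) and $\sum_n\Delta_n/t_n\le\Lambda$, the first two terms of (19) contribute $O(\Lambda\log^2(2S)\varepsilon_{\rm sc}^2)$ in total.

The squared Hellinger distance $\mathsf h$ of Lemma 6 obeys
$$\mathsf h(\mathsf P_n,\widehat{\mathsf Q}_n)\le\mathrm{KL}(\mathsf P_n\|\mathsf Q^M)+\mathrm{KL}(\mathsf Q^M\|\widehat{\mathsf Q}_n),\tag{21}$$
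because $\sqrt{\mathsf h}$ is a metric and $2\mathsf h\le\mathrm{KL}$. It remains to choose $M$ and to bound the last term of (19).

**Part (a).** Take $M=-\bar\Omega_t$. This is admissible because $\Delta/t\le q-1=1/(4\kappa S^2)$. Then $\mathsf Q^M=\mathsf Q_n^\circ$, so (13) controls the initial law and the first terms of (21).

For the affine score of component $Z$, we have exactly $\mathcal D[s^Z]=\psi(-\Delta\Omega_t^Z)\xi$. Apply (20) to $-\Omega_t^Z$. The matrix square root is $1$-Lipschitz in Frobenius norm on matrices $\succeq I_d/2$. So the last term of (19) has expectation at most a constant times
$$\mathbb E|\mathcal D[s-s^Z]|^2+d\,4^{-S}+\Delta^2V(t).$$
Since $u^5J(u)$ is nondecreasing, $J(t+a_j)\le32J(2t)$. By (18) and Prop. 1, this expression is at most a constant times
$$\kappa^{-1}\log^2(2S)(q-1)\,tJ(2t)+d\,4^{-S}+(q-1)^2\,tJ(t).$$
By (12), both $\sum_n(q-1)t_nJ(t_n)$ and $\sum_n(q-1)t_nJ(2t_n)$ are $O(\mathcal I(t_N))$. Substituting $\kappa^{-1}=4S^2(q-1)$ and applying Lemma 6 proves (a).

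**Part (b).** Call $x$ *good* if $H=H_t(x)$ satisfies $\|\Delta H\|\le1/(4S^2)$. By Prop. 2(i), $x$ fails to be good with probability at most $2Ke^{-1/(32\theta)}$. On that event we use $\mathsf h\le1$.

For good $x$, take $M=H$. Then $\mathsf Q^M=\mathsf Q_n$, so Thm. 3 controls the initial law and the first terms of (21). By (20), it suffices to bound
$$\mathcal D[s]-\psi(\Delta H)\xi=\Delta\sum_jc_j\,r_j(\xi),$$
where, with $a=a_j$ and $\Gamma=H(I_d-aH)^{-1}$,
$$r_j(\xi)=\frac{s_{t+a}(x+\sqrt a\,\xi)-s_{t+a}(x-\sqrt a\,\xi)}{2\sqrt a}-\Gamma\xi .$$
The function $r_j$ is odd, so it has mean zero. With $H_+=H_{t+a}(x+\sqrt a\,\xi)$, the Gaussian Poincaré inequality gives
$$\mathbb E_\xi|r_j|^2\le\mathbb E_\xi\|H_+-\Gamma\|_F^2 .$$

If $a\|H_+\|\le1$, use the identity
$$H_+-\Gamma=(I_d+aH_+)\big[(I_d+aH_+)^{-1}H_+-H\big](I_d-aH)^{-1}.$$
The outer factors have norms at most $2$ and $4/3$, and Lemma 3 bounds the middle factor.

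Otherwise $\|\Gamma\|\le1/a<\|H_+\|$, so $\|H_+-\Gamma\|_F^2\le4d\|H_+\|^2$. In this case $(t+a)\|H_+\|>1/\theta$, and Prop. 2(i) bounds the tail. Combining the two cases,
$$\mathbb E\big[\mathbf 1_{\rm good}|r_j|^2\big]\lesssim\int_t^{(1+\theta)t}T+t^{-2}dKe^{-1/(16\theta)} .$$
Therefore
$$\mathbb E\big[\mathbf 1_{\rm good}|\mathcal D[s]-\psi(\Delta H)\xi|^2\big]\lesssim S^2(q-1)^2\int_t^{(1+\theta)t}u^2T(u)\,du+dKe^{-1/(16\theta)} .$$
Since $1+\theta\le q^{S^2}$, almost every $u$ lies in at most $S^2$ of the intervals $[t_n,(1+\theta)t_n]$. By Prop. 2(ii), the integral terms sum to $O(\theta^2\log^2K)$. Lemma 6 now proves (b).

**Cor. 2.** Take $S=\lceil10L\rceil$, and recall that $q-1\le2\Lambda/N$ when $N\ge\Lambda$.

For $K$ components, take $\kappa=1$ and $N=\lceil1000\Lambda S^2L/\varepsilon\rceil$. Then $\theta\le\varepsilon/(500L)$ and $NdK\lesssim\varepsilon^2e^{6L}$. Every term of (b) other than the score error is $O(\varepsilon^2)$.

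For a general mixture, take $N=\lceil8\Lambda S^2\log^2(2S)(1+\mathcal I_*)/\varepsilon^2\rceil$ and $\kappa=1/(4S^2(q-1))\ge1$. Then $Nd\lesssim\varepsilon^2e^{8L}$, and (a) gives the same conclusion. In both cases the number of queries is $N(2S+1)$. ∎

## B PRELIMINARIES: HEAT FLOW AND DIVERGENCES

Here $h$ denotes differential entropy, $\triangle$ is the Laplacian, and $\mathcal F(t)=\mathbb E|s_t(X_t)|^2$.

**Lemma 4 (Heat-flow identities).**

(a) *If $R<\infty$, then $\frac d{dt}h(X_t)=\mathcal F/2$ and $\mathcal F'=-\mathbb E\|H_t\|_F^2$.*

(b) *For a finite mixture, let $\mathcal L=\partial_t-\frac12\triangle-s_t\cdot\nabla$. Let $\phi_t(x)$ be smooth, with $\phi$ and its derivatives of polynomial growth in $x$, locally uniformly in $t$. Then for $t<\tau$,*
$$\tfrac d{dt}\mathbb E[\phi_t(X_t)\mid X_\tau]=\mathbb E[\mathcal L\phi_t(X_t)\mid X_\tau],$$
*and the same holds without conditioning. Moreover, $\mathcal LH_t=H_t^2$ and $\mathcal F''=T-2\,\mathbb E\operatorname{tr}H_t^3$.*

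*Proof.* The first formula in (a) is de Bruijn's identity. By Tweedie's formulas, the second is equivalent to the known identity
$$\tfrac d{dt}\mathbb E\operatorname{tr}\mathrm{Cov}(X\mid X_t)=t^{-2}\,\mathbb E\|\mathrm{Cov}(X\mid X_t)\|_F^2$$
(Eldan, 2020; Benton et al., 2024).

For (b), $p_t$ has Gaussian tails and the derivatives of $\log p_t$ grow polynomially, which justifies the integrations by parts. The density $k_t$ of $X_t$ given $X_\tau=y$ is proportional to $p_t(x)\,\mathcal N(y;x,(\tau-t)I_d)$. It satisfies $\partial_tk_t=\operatorname{div}(k_ts_t)-\frac12\triangle k_t$, as does $p_t$. This gives the first claim.

Differentiating $\partial_t\log p_t=\frac12(\triangle\log p_t+|s_t|^2)$ twice in $x$ gives $\mathcal LH_t=H_t^2$. Hence $\mathcal L\|H_t\|_F^2=2\operatorname{tr}H_t^3-\|\nabla H_t\|_F^2$, which gives the formula for $\mathcal F''$. ∎

**Lemma 5 (KL divergence between Gaussians).** *If $A,B\succeq\lambda I_d$ with $\lambda>0$, then*
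$$\mathrm{KL}\big(\mathcal N(a,A)\,\|\,\mathcal N(b,B)\big)\le\frac{|a-b|^2}{2\lambda}+\frac{\|A-B\|_F^2}{4\lambda^2}.$$

*Proof.* The mean term is immediate. The covariance term is the Bregman divergence of $-\frac12\log\det$. On the segment from $A$ to $B$, the Hessian of this function is at most $1/(2\lambda^2)$. ∎

**Lemma 6 (Hellinger chain rule; cf. Jayram, 2009; Foster et al., 2024).** *Let $\mathsf h(\mu,\nu)=1-\int\sqrt{\mu\nu}$. Consider two Markov chains with positive densities. Let $\mathsf h_0$ be the value of $\mathsf h$ between their initial laws. For $n\ge1$, let $\mathsf h_n$ be its value between their $n$th kernels, evaluated along the first chain. Then their path laws satisfy $\mathrm{TV}^2\le16\sum_n\mathbb E\,\mathsf h_n$.*

*Proof.* Work under the first chain. Let $L_n$ be the square root of the likelihood ratio of the second chain to the first, up to step $n$, with $L_{-1}=1$. Then
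$$\mathbb E[(1-L_n)^2\mid\text{past}]=(1-L_{n-1})^2+2L_{n-1}\mathsf h_n .$$
Let $\nu$ be the first $n$ with $L_n\ge2$, or $N$ if there is none. Then $\mathbb E(1-L_\nu)^2\le4\sum_n\mathbb E\,\mathsf h_n$. Finally,
$$\mathrm{TV}=\mathbb E(1-L_N^2)_+\le2\,\mathbb E(1-L_N)_+\le2\,\mathbb E|1-L_\nu| .\qquad∎$$

## C RELATED WORK

**Gaussian Mixtures.** Li et al. (2025) proved the dimension-free rate for a common spherical covariance, and posed our question in their §5. For the same class, Aghapour and Bayraktar (2026) obtained bounds in terms of the entropy and information of the label. Their argument is the closest precursor of Thm. 2. In their setting $V=0$, so Prop. 1 is not needed. Iguchi and Fearnhead (2026) allow unequal covariances, but assume well-separated clusters with low-dimensional structure. Jiao et al. (2025) proved an $\Omega(d/N^2)$ lower bound in KL for three standard variance choices on a standard family of grids, and left arbitrary schedules open. Thm. 1 covers every grid and every scalar variance schedule, in total variation at constant accuracy.

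**General Query Bounds.** Chen et al. (2026a) need $\widetilde O(\sqrt{dL})$ queries under a high-probability Lipschitz condition in operator norm. Chen et al. (2026b) need $\widetilde O(\sqrt{d_\star})$ queries for intrinsic dimension $d_\star$; see also Wang and Zhang (2026). Gatmiry et al. (2026) need $\widetilde O((r/\sigma)^2)$ queries for a law of radius $r$ smoothed at scale $\sigma$. These samplers depend only polylogarithmically on $1/\varepsilon$, which is better than ours. On general full-rank mixtures, however, their bounds are of order $\sqrt d$ or larger.

**Variance Restoration.** Our motivating idea, and the variance accounting behind Lemma 1, come from Kim et al. (2025). The kernel (2) is not new. Bao et al. (2022) and Ou et al. (2025) developed its scalar and diagonal versions. Akhtar et al. (2026) proved a path KL bound of order $r^6/N^2$ for the full version on targets of radius $r$, and implemented it with Jacobian-vector products. Backour et al. (2026) obtain covariance-shaped noise from a second network evaluation. Our contributions are the dimension-free analysis for arbitrary mixtures and an implementation that needs only $L^2$ score accuracy. The calculus in Lemma 4 is standard in heat-flow analysis (Ledoux, 2016) and in stochastic localization (Eldan, 2020). Posterior replicas, used in §A.2, are a standard device in Bayesian inference.
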